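# Maximum Likelihood for Triangular Flows in Input-Sparsity Time via Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing coresets for transformation models approximate the total loss within a factor $1\pm\varepsilon$. This permits an error proportional to the sample size, and the constructions store a convex hull approximation that can be exponentially large. We construct coresets for every triangular normalizing flow that is linear in its $D$ parameters. Their error is relative to the *excess* loss over the optimum, and they use no convex hull. Their size is $\tilde O(D/\varepsilon^2)$ away from the boundary of the parameter space, and $\tilde O(D^2/\varepsilon^2)$ up to an inverse polynomial distance from it. Repeated fitting on these coresets converges geometrically to the full-data optimum. As a result, the maximum likelihood estimator can be computed to high accuracy in time $\tilde O(\mathrm{nnz}+D^{2.38})$, where nnz is the number of non-zero input entries. The same holds for mixture weights and log-optimal portfolios. For these two problems, $p$ passes over $n$ rows need memory for only $\tilde O(D^2n^{1/p})$ rows, and we prove that the factor $n^{1/p}$ is necessary.

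## 1 INTRODUCTION

A coreset replaces a large dataset by a small weighted subset on which a model is cheap to fit. Ding et al. (2026) brought this method to semi-parametric density estimation with coresets for multivariate conditional transformation models (MCTMs). They ask how far such constructions extend to normalizing flows.

Two obstacles stand in the way. First, every data point contributes a logarithm with its own pole. The known remedy is to store an approximate convex hull, whose worst-case size is exponential in the dimension. Second, the usual guarantee is relative to the total loss, which is of order $n$. Likelihood inference rests on loss differences of the order of the number of parameters, and an error of $\varepsilon n$ erases them.

We overcome both obstacles for flows that are linear in their parameters. The new guarantee improves as the current estimate improves. It therefore turns a coreset construction into an algorithm for the full-data estimator.

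### 1.1 Brief Introduction to Triangular Flows

A triangular flow maps $y\in\mathbb R^J$ to a standard normal vector. Its $j$-th component depends on $y_1,\dots,y_j$ and increases in $y_j$ (Marzouk et al., 2016). We consider components $\langle\varphi_j(y_1,\dots,y_j),\theta\rangle$ with $\theta\in\mathbb R^D$. The feature maps $\varphi_j$ are arbitrary and may also depend on covariates.

Each observation and component gives a pair $b_i=\varphi_j(y)$, $a_i=\partial_j\varphi_j(y)$, which we call a *row*. For $n$ rows with weights $w\ge0$, put
$$f_w(\theta)=g(\theta)+\sum_{i=1}^n w_i\Big(\tfrac12\langle b_i,\theta\rangle^2-\log\langle a_i,\theta\rangle\Big),\qquad\theta\in K.\tag{1}$$
Unit weights give the negative log-likelihood $f$, with an optional continuous convex penalty $g$. The *excess loss* is
$$\Delta(\theta)=f(\theta)-\min_K f.$$

The set $K$ is compact, convex and known in advance, and $\langle a_i,\theta\rangle\ge0$ on $K$. This says that the model consists of monotone maps. For Bernstein polynomials or B-splines, $K$ can be a box in which the increments of the coefficients are non-negative.

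MCTMs (Klein et al., 2022) with $d$ basis functions per coordinate form a subfamily of the *additive* flows. These have one coefficient vector $\theta_{jk}\in\mathbb R^d$ for each $k\le j$, so $D=O(J^2d)$. An MCTM has $\theta_{jk}=\lambda_{jk}\vartheta_k$.

Taking $g=0$, $b_i=0$, non-zero $a_i\ge0$ and $K$ the simplex gives the *mixture problem*. It computes maximum likelihood mixture weights and log-optimal portfolios (Cover, 1984).

### 1.2 Our Goals and Contributions

1. **Coresets that preserve likelihood ratios.** Given an anchor $\theta_0$, we find a weighted subset of rows with error $\varepsilon(\Delta(\theta)+\Delta(\theta_0))$, up to an arbitrarily small additive term (Theorem 2.4).
2. **Maximum likelihood in input-sparsity time.** Logarithmically many fits on $\tilde O(D)$ rows suffice to minimize (1). For boxes and for the mixture problem, the total time is $\tilde O(\mathrm{nnz}+D^{2.38})$, with polylogarithmic dependence on the accuracy (Theorems 3.1 and 3.2).
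3. **The trade-off between passes and memory.** Solving the mixture problem within one nat in $p$ passes takes memory $n^{1/p}$, up to factors polynomial in $D$ and $\log n$ (Theorems 3.1 and 3.3).
4. **Limits.** The dependence on $D$ is nearly optimal both at constant and at inverse polynomial distance from the boundary. A single trainable ReLU unit rules out any such data reduction (Lemmas 2.5 and 2.6).

### 1.3 Related Work

**Coresets for logarithmic losses.** Lie and Munteanu (2024) proved an $\Omega(n)$ lower bound for Poisson regression. They circumvented it by shifting the domain away from the poles and storing a convex hull. Ding et al. (2026) extended this approach to MCTMs under a density bound $c$. They sample $\tilde O(J^2d^2c^6/\varepsilon^2)$ rows and add a hull approximation of worst-case size $\varepsilon^{-\Theta(d)}$. We keep the domain shift, but measure it relative to an anchor. Huang et al. (2021) also rebuild coresets around a moving anchor. They approximate the total of a smooth loss within a Euclidean ball.

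**High-accuracy optimization.** The EM iteration for the mixture problem has error $\tilde O(1/T)$ in the average loss after $T$ passes; see Chu and Li (2026). Interior point methods solve problems such as (1) in time $\tilde O((n+D)^{2.38})$ (Lee et al., 2019) or $\tilde O(nD+D^6\sqrt n)$ (Liu et al., 2025). For linear programs, the bounds $\tilde O(nD+D^{2.5})$ (van den Brand et al., 2021) and $\tilde O(\sqrt D(\mathrm{nnz}+D^2))$ (Lee and Sidford, 2015) are known. We know of no earlier high-accuracy bound of the form $\tilde O(\mathrm{nnz}+\mathrm{poly}(D))$, even for the mixture problem.

The closest work is by Jambulapati et al. (2024), who obtain such a bound for $\ell_p$ regression with $1<p\le2$. They sparsify a Bregman divergence and apply iterative refinement (Adil et al., 2019). Their refinement needs a divergence that grows superlinearly. The divergence $t-\log(1+t)$ of the logarithm grows only linearly, and it can be exponentially larger than the excess loss.

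**Techniques.** We use the coherence-reducing reweighting of Cohen et al. (2015), computed by a variant of the iteration of Cohen and Peng (2015). Adjusting sample weights to preserve linear statistics is the calibration of Deville and Särndal (1992), and it has an analogue in degree-preserving graph sparsifiers (Chu et al., 2018). Our chaining argument follows Bourgain et al. (1989). Random blocks were used to control large coordinates by Clarkson et al. (2019) and Musco et al. (2022). The new step is to show that calibrated sampling has a *second-order* error uniformly over the domain, including parameters at which Taylor expansion fails.

## 2 FLOW CORESET CONSTRUCTION

All proofs are in Appendix A. For $R\ge2$, we call $\theta_0\in K$ an *$R$-anchor* if, for all $i$ and all $\theta\in K$,
$$\langle a_i,\theta_0\rangle>0,\qquad\langle a_i,\theta\rangle\le R\langle a_i,\theta_0\rangle,\qquad|\langle b_i,\theta\rangle|\le R.$$
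In the mixture problem, the uniform vector is a $D$-anchor for every dataset. Our bounds depend only polylogarithmically on $R$. For $1/R\le\eta\le1/2$, the shifted domain is
$$K(\eta)=\{\theta\in K:\langle a_i,\theta\rangle\ge\eta\langle a_i,\theta_0\rangle\text{ for all }i\}.$$
It contains $\eta\theta_0+(1-\eta)K$. This subset is described without reference to the rows, which is why we need no convex hull.

Throughout, $0<\varepsilon\le1/2$, and the *size* of $w$ is its number of non-zero entries. The notation $\tilde O$ hides factors polylogarithmic in $n,D,R,1/\varepsilon$, and $C$ denotes absolute constants. Functions and products of vectors act entrywise, and $\|\cdot\|$ is the Euclidean norm. We count arithmetic operations and assume $\mathrm{nnz}\ge n$. Two $D\times D$ matrices can be multiplied in time $O(D^\omega)$ with $\omega<2.38$.

**1) Logarithmic Part.** For $X\in\mathbb R^{n\times D}$, let
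$$\mathcal L(\eta)=\{\log(1+t):t\in\operatorname{col}(X),\ \eta\le1+t_i\le R\text{ for all }i\}.$$
Independent sampling estimates $\sum_i\ell_i$ with an error linear in $\|\ell\|$. We need an error quadratic in $\|\ell\|$. We therefore delete or double rows at random, and adjust the weights of the other rows to restore the weighted row sum.

**Lemma 2.1.** *In time $\tilde O(\mathrm{nnz}(X)+D^\omega)$ one can compute weights $w\ge0$ that with high probability have whichever of the following properties is desired. Each holds for both $s=1$ and $s=2$.*

*(a) The size is $\tilde O(D/(\varepsilon\eta)^2)$, and for all $\ell\in\mathcal L(\eta)$,*
$$\Big|\sum_i(w_i-1)\ell_i^s\Big|\le\varepsilon\|\ell\|^2+1/R.$$

*(b) The size is $\tilde O(D^2/\varepsilon^2)$, and for all $\ell,\ell'\in\mathcal L(1/R)$, with $\Gamma^2=\|\ell\|^2+\|\ell'\|^2$,*
$$\Big|\sum_i(w_i-1)(\ell_i-\ell_i')^s\Big|\le\varepsilon\Gamma\|\ell-\ell'\|+\varepsilon^2\Gamma^2+1/R.$$

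*Such weights can also be computed in one pass, with the size bound as a bound on the number of stored rows.*

**2) Squared Part.** Applying Lemma 2.1 to short vectors shows that the same weights preserve linear and quadratic forms.

**Lemma 2.2.** *Suppose that $w\ge0$ satisfies the inequalities of Lemma 2.1(a) and $R\ge\varepsilon^{-3}$. Then for all $t,t'\in\operatorname{col}(X)$,*
$$\Big|\sum_i(w_i-1)t_it_i'\Big|\le C\varepsilon\|t\|\|t'\|,\qquad\Big|\sum_i(w_i-1)t_i\Big|\le\frac{C\|t\|}{\sqrt R}.$$

**3) Excess Loss.** By convexity, second-order errors can be charged to the excess loss. Put $\ell_i(\theta)=\log(\langle a_i,\theta\rangle/\langle a_i,\theta_0\rangle)$ and
$$\operatorname{dist}(\theta,\theta')^2=\|\ell(\theta)-\ell(\theta')\|^2+\sum_i\langle b_i,\theta-\theta'\rangle^2.$$

**Lemma 2.3.** *For $\theta,\theta'\in K(1/R)$, we have $\operatorname{dist}(\theta,\theta')^2\le4(1+\log R)(\Delta(\theta)+\Delta(\theta'))$.*

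**Main Result.** Write $E=f_w-f$. Only differences of $E$ matter, since a constant does not affect likelihood inference.

**Theorem 2.4.** *Given an $R$-anchor $\theta_0$, one can compute in time $\tilde O(\mathrm{nnz}+D^\omega)$ weights $w\ge0$ that with high probability have whichever of the following properties is desired.*

*(a) The size is $\tilde O(D\min\{D,\eta^{-2}\}/\varepsilon^2)$, and for all $\theta\in K(\eta)$,*
$$|E(\theta)-E(\theta_0)|\le\varepsilon\big(\Delta(\theta)+\Delta(\theta_0)\big)+1/R.\tag{2}$$

*(b) The size is $\tilde O(D^2/\varepsilon)$, and for all $\theta,\theta'\in K(1/R)$,*
$$|E(\theta)-E(\theta')|\le\tfrac12\big(\Delta(\theta)+\Delta(\theta')\big)+\varepsilon\Delta(\theta_0)+1/R.\tag{3}$$

*Such weights can also be computed in one pass, with the size bound as a bound on the number of stored rows.*

Section 3 computes a nearly optimal anchor. With that anchor, (2) preserves the log-likelihood ratio $\Delta(\theta)$ within a factor $1\pm\varepsilon$ throughout $K(\eta)$, up to an arbitrarily small additive term. If the loss is shifted so that $f\ge1$ on $K$, then $\Delta\le f$. Hence $f_w-E(\theta_0)$ also has the usual multiplicative guarantee.

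**Lower Bounds.** Both the linear and the quadratic dependence on $D$ are needed.

**Lemma 2.5.** *There are instances on which (2) requires size*

*(a) $\Omega(\min\{D^2,D/\varepsilon^2\})$, for $\eta=1/2$ and $R\ge1/\varepsilon$;*

*(b) $\Omega(D^2)$, for $\eta=D^{-2}$ and $\varepsilon=c/\log D$, where $c>0$ is a small constant.*

Linearity in the parameters cannot simply be dropped.

**Lemma 2.6.** *There is a triangular flow on $\mathbb R^3$ with three parameters and one ReLU unit, and for every $N$ a set of $N$ observations, such that (2) with an optimal anchor requires every observation.*

## 3 MAXIMUM LIKELIHOOD ESTIMATION

Let $\theta_0$ be an $R$-anchor with $\Delta(\theta_0)\le\Delta_0$, and let $0<\delta\le\Delta_0/2$. In this section, $\tilde O$ also hides logarithms of $\Delta_0$ and $1/\delta$. For $k=0,1,\dots$ we do the following.

1. Compute a coreset $w$ with anchor $\theta_k$.
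2. Let $\theta_{k+1}$ minimize $f_w$ over $\varepsilon\theta_k+(1-\varepsilon)K$, up to additive error $\delta/16$.

Each iteration can be carried out with one pass over the data.

**Theorem 3.1.** *With suitable parameters, the iteration reaches $\Delta(\theta_p)\le\delta$ with high probability*

*(a) for $p=O(\log(\Delta_0/\delta))$, using coresets of size $\tilde O(D)$;*

*(b) for any prescribed $1\le p\le\log_2(\Delta_0/\delta)$, using coresets of size $\tilde O(D^2(\Delta_0/\delta)^{1/p})$.*

In (a), the rate of convergence is an absolute constant. We solve the small problems with the algorithm of Lee et al. (2019). Its exponent $\omega_0<2.38$ matches the current exponent of matrix multiplication.

**Theorem 3.2.** *Let $K\subseteq[-R,R]^D$ be a box and $g(\theta)=\langle c,\theta\rangle$. Suppose we are given $\theta_0\in K$ with all $\langle a_i,\theta_0\rangle>0$, and that the entries of $c$, $b_i$ and $a_i/\langle a_i,\theta_0\rangle$ are at most $R$ in absolute value. Then with high probability one can find $\theta\in K$ with $\Delta(\theta)\le\delta$ in expected time*
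$$\big(\mathrm{nnz}+D^{\omega_0+o(1)}\big)\log^{O(1)}(nDR/\delta).$$
*The same bound, with $R$ omitted, holds for every instance of the mixture problem.*

In the mixture problem we can take $\Delta_0=n\log D$. So $p$ passes and $\tilde O(D^2n^{1/p})$ stored rows suffice for $\delta=1$. The exponent $1/p$ is optimal.

**Theorem 3.3.** *Suppose a randomized $p$-pass algorithm finds $\theta$ with $\Delta(\theta)\le1$, with probability at least $2/3$, on all mixture problems with $n$ rows and $D\le4\log_2n$. Then it uses $\Omega(n^{1/p}/\log^7n)$ bits of memory.*

## 4 DISCUSSION AND EXTENSIONS

**Scope.** Theorem 2.4 covers MCTMs as a subfamily of the additive flows, with excess loss measured against the best additive flow. The fitting results need a convex parameter set. They apply to additive flows and to MCTMs with fixed $\lambda$, but not to the joint non-convex problem in $(\vartheta,\lambda)$. We also use that $K$ is known, and we do not treat feasible regions defined only by the data.

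**Precision.** The upper bounds count real numbers, whereas Theorem 3.3 counts bits. This does not affect the comparison for rows with polylogarithmic bit length. The proofs tolerate rounding the weights and iterates to polylogarithmically many bits, and nothing else is kept between rows.

**Practical performance.** Our results are theoretical. We have not optimized the logarithmic factors or run experiments.

## 5 SUMMARY AND CONCLUSION

Triangular flows that are linear in their parameters have small coresets whose error is relative to the excess loss. Rebuilding these coresets around the current estimate computes the full-data maximum likelihood estimator in input-sparsity time. For mixture weights, it also attains the optimal dependence of memory on $n$ for any number of passes. It remains open whether non-triangular flows with log-determinant terms admit coresets of nearly linear size.

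## A THEORETICAL RESULTS

### A.1 Preliminaries

We write $\|h\|_M^2=h^TMh$, and $\mathcal N(\mathcal Y,x)$ for the Euclidean covering number at radius $x$. We use the following known results.

**(T1) Matrix Chernoff** (Tropp, 2012). Let $0\preceq Y_i\preceq\tau M$ be independent random $D\times D$ matrices with $\sum_i\mathbb EY_i\succeq\kappa M$. Then $\sum_iY_i\succeq\kappa M/2$ except with probability $De^{-\kappa/(8\tau)}$. A deterministic positive semidefinite summand is allowed, since it can be split into small pieces.

**(T2) Dual Sudakov** (Ledoux and Talagrand, 1991, (3.15)). Let $\|y_i\|_{M^{-1}}^2\le\tau$ for $i\le m$. An $M$-ball of radius $r$ is covered by $\exp(Cr^2\tau\log(2m)/\rho^2)$ sets of diameter at most $\rho$ in the seminorm $\max_i|\langle y_i,\cdot\rangle|$.

**(T3) Dudley** (Vershynin, 2018, Theorem 8.1.6). Let $\mathcal Y$ contain $0$ and lie in the ball of radius $r$ about $0$. For independent uniform signs $\xi$, with probability at least $1-2e^{-u^2}$,
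$$\sup_{y\in\mathcal Y}|\langle\xi,y\rangle|\le C\Big(\int_0^r\sqrt{\log\mathcal N(\mathcal Y,x)}\,dx+ur\Big).$$

**(T4) Linear algebra.** Let $Y$ have $D$ columns. Its leverage scores can be estimated within a factor $1\pm\alpha$ in time $\tilde O(\mathrm{nnz}(Y)+D^\omega)\alpha^{-O(1)}$. Systems in $Y^TY$ can be solved to relative error $\gamma$ in the $Y^TY$-norm in time $\tilde O(\mathrm{nnz}(Y)+D^\omega)\log(1/\gamma)$. The cost is polylogarithmic in the inverse failure probability. See Cohen et al. (2015) and the references there.

**(T5) Small convex programs** (Lee et al., 2019, Theorems 1.1 and 4.2). Consider minimizing $\langle c,x\rangle$ subject to $Ax=b$ and $x\in\prod_jK_j\subset\mathbb R^m$. Assume that $A$ has full row rank and that $\|x\|\le U$ on the product. Assume also that each $K_j$ is compact, convex and of constant dimension, with a given $O(1)$-self-concordant barrier. In expected time $m^{\omega_0+o(1)}\log^{O(1)}(m/\gamma)$ one finds $x\in\prod_jK_j$ with
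$$\langle c,x\rangle\le\mathrm{OPT}+\gamma U\|c\|,\qquad\|Ax-b\|_1\le3\gamma\Big(U\sum|A_{jk}|+\|b\|_1\Big).$$

### A.2 Logarithmic Part

We first delete a constant fraction of rows with comparable weights.

**Lemma A.1.** *Let $X\in\mathbb R^{m\times D}$ have rows $x_i$ with weights $v_i\in[1,2]$. Let $\Lambda$ and $C_0$ exceed a sufficiently large constant, and assume $m,R\le e^\Lambda$ and $m\ge C_0D\Lambda$. In time $(\mathrm{nnz}(X)+D^\omega)\Lambda^{O(1)}$ one can compute $z\in\mathbb R^m$ such that the following holds with probability at least $1-e^{-\Lambda}$.*

*Each $v_i+z_i$ is zero or lies in $[v_i/2,2v_i]$, and at least $m/16$ of them are zero. For $s\in\{1,2\}$,*
$$|\langle z,\ell^s\rangle|\le C\Lambda^3\eta^{-1}\sqrt{D/m}\,\|\ell\|^2+e^{-\Lambda}\quad\text{for all }\ell\in\mathcal L(\eta),\tag{4}$$
$$|\langle z,(\ell-\ell')^s\rangle|\le C\Lambda^2\frac D{\sqrt m}\,\Gamma\|\ell-\ell'\|+e^{-\Lambda}\quad\text{for all }\ell,\ell'\in\mathcal L(1/R).\tag{5}$$

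*Proof.* We work in the span of the rows. Put
$$H=X^TX,\qquad\mu=e^{-20\Lambda},\qquad\nu=e^{-8\Lambda},\qquad\tau=2e^3D/m.$$
Then $\tau\Lambda$ is at most a small constant. For $\ell,\ell'\in\mathcal L(1/R)$, write $t=e^\ell-1$, $t'=e^{\ell'}-1$ and $d=\ell-\ell'$. We have
$$|\ell_i|\le\Lambda,\qquad\Gamma,\|d\|\le e^\Lambda,\qquad\sqrt\mu\,\|t\|\le\nu,\qquad\sqrt\mu\,\|t-t'\|\le\nu.$$

**Step 1: small leverage scores.** For $u\in(0,1]^m$, let $M(u)=\mu H+\sum_iu_ix_ix_i^T$ and $q_i(u)=x_i^TM(u)^{-1}x_i\le1/\mu$. We find $u$ such that
$$u_iq_i(u)\le\tau\text{ for all }i,\qquad u_i=1\text{ for at least }m/2\text{ indices}.\tag{6}$$

Let $\alpha=1/(21\Lambda)$ and $\tau_0=2eD/m$. Starting from $u=\mathbf 1$, repeat
$$u_i\leftarrow\min\{1,(\tau_0/\tilde q_i)^{1-\alpha}\},$$
where $\tilde q_i$ estimates $q_i(u)$ within a factor $e^{\alpha/4}$ by (T4). Zero rows keep $u_i=1$. Note that $\tilde q_i/\tau_0\le e^{21\Lambda}$.

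Let $\delta_k$ be the maximum change of $\log u_i$ in iteration $k$. Changing every $u_i$ by a factor of at most $e^x$ changes every $q_i$ by at most that factor. Hence $\delta_0\le21\Lambda$ and $\delta_{k+1}\le(1-\alpha)\delta_k+\alpha/2$. After $O(\Lambda\log\Lambda)$ iterations we have $\delta_k\le3/4$. The last estimates $\tilde q_i$ are then within a factor $e$ of the final $q_i(u)$.

If $u_i=1$, then $\tilde q_i\le\tau_0$. Otherwise $u_i\tilde q_i=\tau_0(\tilde q_i/\tau_0)^\alpha\in[\tau_0,e\tau_0]$. Thus $u_iq_i\le\tau$ always, and $u_iq_i\ge2D/m$ whenever $u_i<1$. Since $\sum_iu_iq_i\le D$, (6) follows.

From now on, $M=M(u)$ and $\beta=\sqrt u$. By (6), $\|\beta Xh\|_\infty^2\le\tau\|h\|_M^2$ for all $h$.

**Step 2: sampling and calibration.** Put each index with $u_i=1$ into a set $I$ independently with probability $1/2$. Let $M'=M-\sum_{i\in I}x_ix_i^T$. By (T1) and the scalar Chernoff bound, $M'\succeq M/4$ and $|I|\ge m/5$, except with probability $e^{-2\Lambda}$. Fix such an $I$.

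Draw independent uniform signs $\xi_i$ for $i\in I$, and set
$$\zeta=M'^{-1}\sum_{i\in I}\xi_iv_ix_i,\qquad z_i=\begin{cases}\xi_iv_i,&i\in I,\\-u_i\langle x_i,\zeta\rangle,&i\notin I.\end{cases}$$
This is linear in $\xi$, so $z=\beta\,(Q\xi)$ for a fixed matrix $Q$. In particular, $\langle z,y\rangle=\langle\xi,Q^T(\beta y)\rangle$ for every $y$.

For any real vector $\xi$, we have $\|\zeta\|_{M'}\le2\|\sum_I\xi_iv_ix_i\|_{M^{-1}}\le4\|\xi\|$. Hence $\|Q\xi\|^2\le4\|\xi\|^2+\|\zeta\|_{M'}^2\le20\|\xi\|^2$. Moreover, $\sum_iz_ix_i=\mu H\zeta$ and $\mu H\preceq M'$, so $|\langle z,Xh\rangle|\le\sqrt\mu\,\|Xh\|\|\zeta\|_{M'}$. We conclude that
$$\|Q\|\le5,\qquad\|Q^T(\beta(t-t'))\|\le4\nu.\tag{7}$$

For $i\notin I$, we have $|(Q\xi)_i|\le2\sqrt\tau\,\|\zeta\|_{M'}$, so row $i$ of $Q$ has norm at most $8\sqrt\tau$. By Hoeffding's inequality, except with probability $e^{-2\Lambda}$, all these $i$ have $|z_i|\le1/4$ and at least $m/16$ signs are negative. This proves the claims on the weights.

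**Step 3: a pointwise bound.** We claim that
$$\|Q^T(\beta d^s)\|\le C\Lambda\sqrt\tau\,\Gamma\|d\|+e^{-6\Lambda}.\tag{8}$$
If $\tau\Gamma^2>1/2$, this follows from $\|Q\|\le5$ and $|d_i|\le2\Lambda$.

Otherwise let $\kappa_i=\max\{|\ell_i|,|\ell_i'|\}$ and $F=\{i:\kappa_i>1\}$. Then $|F|\le\Gamma^2\le1/(2\tau)$. For any $y=Xh$, the rows in $F$ therefore carry at most half of $\|h\|_M^2=\mu\|y\|^2+\|\beta y\|^2$. It follows that
$$\|\beta y\|_\infty^2\le2\tau\Big(\sum_{i\notin F}y_i^2+\mu\|y\|^2\Big).$$
Outside $F$ we have $|t_i|\le e|\ell_i|$, $|t_i'|\le e|\ell_i'|$ and $|t_i-t_i'|\le e|d_i|$. With $\sigma=4\sqrt\tau\,\Gamma+\nu$, this gives
$$\|\beta t\|_\infty,\ \|\beta t'\|_\infty\le\sigma,\qquad\|\beta(t-t')\|_\infty\le4\sqrt\tau\,\|d\|+\nu.$$
Since $\min\{|\ell_i|,1\}\le2|t_i|$, we obtain $\beta_i\min\{\kappa_i,1\}\le2\sigma$ for all $i$.

For $s=2$, use $|d_i|\le2\Lambda\min\{\kappa_i,1\}$ to get $\|\beta d^2\|\le4\Lambda\sigma\|d\|$.

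For $s=1$ and $i\notin F$, we have
$$|d_i-(t_i-t_i')|=\Big|\int_{\ell_i'}^{\ell_i}(1-e^x)\,dx\Big|\le e\kappa_i|d_i|.$$
For $i\in F$, we have $\beta_i\le2\sigma$. Together,
$$\|\beta(d-(t-t'))\|\le6\sigma\|d\|+\Gamma\big(4\sqrt\tau\,\|d\|+\nu\big).$$
In both cases (7) yields (8).

**Step 4: proof of (5).** The admissible vectors $t$ lie in a subspace of dimension at most $D$ and satisfy $\|t\|_\infty\le R$. They contain an $e^{-10\Lambda}$-net in the maximum norm of size $e^{CD\Lambda}$. By Hoeffding's inequality and a union bound, except with probability $e^{-2\Lambda}$, all pairs of net points satisfy
$$|\langle z,d^s\rangle|\le C\sqrt{D\Lambda}\,\|Q^T(\beta d^s)\|.$$
Insert (8). Moving to the nearest net point changes each $\ell_i$ by at most $e^{-9\Lambda}$, and so changes both sides of (5) by at most $e^{-2\Lambda}$. This proves (5).

**Step 5: a covering bound.** The net in Step 4 costs a factor $\sqrt D$. To avoid it, we prove the following claim. *For $G\ge\nu^2$ and $0<\rho\le1$, the admissible $t$ with $\|\ell\|^2\le G$ can be partitioned into*
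$$\exp(C\Lambda^2\tau G/\rho^2)\tag{9}$$
*cells, such that $\|\beta(t-t')\|_\infty\le\rho$ within each cell.*

Let $k=\lfloor1/(16\tau\Lambda)\rfloor$. Assigning the rows at random and applying (T1) shows that there is a partition $S_1,\dots,S_k$ of $[m]$ with
$$M_j:=\frac\mu kH+\sum_{i\in S_j}u_ix_ix_i^T\succeq\frac M{2k}\quad\text{for all }j.$$
Indeed, the failure probability is at most $kDe^{-2\Lambda}<1$.

Let $t=Xh$ with $\|\ell\|^2\le G$. Since $\min\{t_i^2,1\}\le3\ell_i^2$, some block has $\sum_{i\in S_j}\min\{t_i^2,1\}\le3G/k$. Put
$$F=\{i\in S_j:|t_i|>1\},\qquad P=M_j-\sum_{i\in F}u_ix_ix_i^T.$$
Then $|F|\le3G/k$ and $h^TPh\le4G/k$. Decompose
$$h=M_j^{-1}\sum_{i\in F}u_it_ix_i+M_j^{-1}Ph.$$
Because $0\preceq P\preceq M_j$, the second term satisfies
$$\|M_j^{-1}Ph\|_M^2\le2k\,h^TPM_j^{-1}Ph\le2k\,h^TPh\le8G.$$
The first term lies in a subspace of dimension at most $3G/k$ that depends only on $j$ and $F$.

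If $3G<k$, then $F$ is empty, and all $h$ lie in one $M$-ball of radius $3\sqrt G$. Otherwise there are at most $k(m+1)^{3G/k}$ subspaces. Since $\|h\|_M\le e^{2\Lambda}$ and $G\ge1/3$, the relevant part of each subspace has a $\sqrt G$-net of size $e^{C\Lambda G/k}$. In both cases, all $h$ are covered by $\exp(C\Lambda^2\tau G)$ balls of $M$-radius $4\sqrt G$. Applying (T2) to each ball, with $y_i=\beta_ix_i$, proves (9).

**Step 6: proof of (4).** Fix $s$ and $G\in[e^{-4\Lambda},2e^{2\Lambda}]$. Let
$$\mathcal Y=\{Q^T(\beta\ell^s):\ell\in\mathcal L(\eta),\ \|\ell\|^2\le G\},\qquad r=C\Lambda^2\eta^{-1}\sqrt\tau\,G.$$
By (8) with $\ell'=0$, all points of $\mathcal Y$ have norm at most $r$. They also have norm at most $5\Lambda\sqrt G$.

The functions $\psi_1(x)=\log(1+x)-x$ and $\psi_2(x)=\log^2(1+x)$ satisfy $|\psi_s'(x)|\le2|\log(1+x)|/\eta$ when $1+x\ge\eta$. For two of our vectors in the same cell, it follows that
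$$\|\beta(\psi_s(t)-\psi_s(t'))\|\le3\rho\sqrt G/\eta.$$
By (7), the corresponding points of $\mathcal Y$ are at distance at most $15\rho\sqrt G/\eta+4\nu$.

Let $x\ge r/m$, so that $4\nu\le x/2$. Choose $\rho=x\eta/(30\Lambda\sqrt G)$. If $\rho\le1$, then (9) gives $\log\mathcal N(\mathcal Y,x)\le Cr^2/x^2$. If $\rho>1$, then $x>5\Lambda\sqrt G$ and one ball suffices. For $x<r/m$, use the volume bound $\log\mathcal N(\mathcal Y,x)\le m\log(3r/x)$.

The integral in (T3) is thus at most $C\Lambda r$. Hence $\sup_{\mathcal Y}|\langle\xi,y\rangle|\le C\Lambda r$, except with probability $e^{-2\Lambda}$. A union bound over $O(\Lambda)$ dyadic values of $G$ gives
$$|\langle z,\ell^s\rangle|\le C\Lambda^3\eta^{-1}\sqrt\tau\,\max\{\|\ell\|^2,e^{-4\Lambda}\}.$$
Since $1/\eta\le e^\Lambda$, this implies (4).

Only Steps 1 and 2 are executed. They use $O(\Lambda\log\Lambda)$ calls to (T4), applied to row scalings of $X$. Computing $\zeta$ to relative error $\mu$ changes $z$ by at most $4\mu\sqrt m$ in norm, which the bounds above absorb. ∎

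*Proof of Lemma 2.1.* Let $\lambda=23\lceil\log_2n\rceil$, $\varepsilon'=\varepsilon/(10\lambda)$ and $\Lambda=C\log(nDR/\varepsilon)$. Choose the least $m_0\ge C_0D\Lambda$ for which the coefficient in (4), or in (5) for part (b), is at most $\varepsilon'$.

A *round* splits a weighted set into the weight classes $[2^j,2^{j+1})$. It applies Lemma A.1, rescaled and with fresh randomness, to every class with at least $m_0$ rows. During $\lambda$ rounds there are at most $2\lambda+1$ classes. So a round on at least $s_0=2(2\lambda+1)m_0$ rows deletes at least a fraction $1/32$ of them, and 23 such rounds halve the set.

Offline, we repeat rounds until fewer than $s_0$ rows remain. In a stream, we use merge and reduce (Bentley and Saxe, 1980): sets of fewer than $s_0$ rows are merged along a balanced binary tree, with at most 23 rounds per merge. This stores $O(s_0\log n)$ rows. The claims on size, time and memory follow. There are at most $n$ applications of Lemma A.1, so all succeed with high probability.

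In both versions, we get weights $\mathbf 1=w^{(0)},\dots,w^{(\lambda)}=w$. Each arises from the previous one by applications of Lemma A.1 to disjoint sets. Let $\|\cdot\|_{(l)}$ be the Euclidean norm weighted by $w^{(l)}$, and put $\gamma=n2^\lambda e^{-\Lambda}$.

(a) Summing (4) over these sets gives
$$|\langle w^{(l+1)}-w^{(l)},\ell^s\rangle|\le\varepsilon'\|\ell\|_{(l)}^2+\gamma.$$
The case $s=2$ yields $\|\ell\|_{(l)}^2\le2(\|\ell\|^2+\lambda\gamma)$ for all $l$. The total error is therefore at most $\varepsilon\|\ell\|^2+2\lambda\gamma$, and $2\lambda\gamma\le1/R$.

(b) Summing (5) and applying Cauchy–Schwarz gives
$$|\langle w^{(l+1)}-w^{(l)},d^s\rangle|\le\varepsilon'\Gamma_{(l)}\|d\|_{(l)}+\gamma.$$
Taking one vector to be zero shows, as in (a), that $\Gamma_{(l)}\le\bar\Gamma:=2\Gamma+2\sqrt{\lambda\gamma}$. The case $s=2$ then gives $\|d\|_{(l+1)}\le\|d\|_{(l)}+\varepsilon'\bar\Gamma+\sqrt\gamma$. The total error is at most
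$$\lambda\varepsilon'\bar\Gamma\big(\|d\|+\lambda\varepsilon'\bar\Gamma+\lambda\sqrt\gamma\big)+\lambda\gamma.$$
The terms without $\gamma$ sum to at most $\varepsilon\Gamma\|d\|+\varepsilon^2\Gamma^2$. The others sum to at most $C\lambda^2\sqrt{\gamma n}\log R\le1/R$. ∎

### A.3 Squared Part

*Proof of Lemma 2.2.* Let $\|t\|=\varepsilon$ and $\ell=\log(1+t)\in\mathcal L(1/2)$. Then $\ell_i^2$ and $t_i^2$ agree within a factor $1+C\varepsilon$. Since $w\ge0$ and $1/R\le\varepsilon\|t\|^2$, the case $s=2$ gives $|\sum_i(w_i-1)t_i^2|\le C\varepsilon\|t\|^2$. Homogeneity and polarization prove the first inequality.

Now let $\|t\|=R^{-1/2}$. Since $|\ell_i-t_i|\le t_i^2$, the case $s=1$ gives
$$\Big|\sum_i(w_i-1)t_i\Big|\le\varepsilon\|\ell\|^2+\frac1R+\sum_i(w_i+1)t_i^2\le\frac CR=\frac{C\|t\|}{\sqrt R}.$$
Homogeneity proves the second inequality. ∎

### A.4 Main Result

*Proof of Lemma 2.3.* Let $d=\ell(\theta)-\ell(\theta')$. The midpoint of $\theta$ and $\theta'$ lies in $K$, and $g$ is convex. Hence
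$$\Delta(\theta)+\Delta(\theta')\ge f(\theta)+f(\theta')-2f\Big(\frac{\theta+\theta'}2\Big)\ge\sum_i\Big(\frac{\langle b_i,\theta-\theta'\rangle^2}4+2\log\cosh\frac{d_i}2\Big).$$
Integrating $\tanh y\ge y/(1+y)$ gives $2\log\cosh y\ge y^2/(1+|y|)$. Finally, $|d_i|/2\le\log R$. ∎

*Proof of Theorem 2.4.* Let $X$ have the rows
$$\big(a_i/\langle a_i,\theta_0\rangle,\ b_i,\ \langle b_i,\theta_0\rangle b_i\big)\in\mathbb R^{3D}.$$
Apply Lemma 2.1 with accuracy $\varepsilon_1$, chosen below, and with $CnR^6/\varepsilon_1^3$ in place of $R$. Part (b) of that lemma, with $\ell'=0$, implies the inequalities of part (a) with accuracy $2\varepsilon_1$ for every $\eta$. So Lemma 2.2 applies in both cases.

Write $h=\theta-\theta_0$ and $h'=\theta'-\theta_0$. Then $E(\theta)-E(\theta')$ equals
$$\sum_i(w_i-1)\Big[\langle b_i,\theta_0\rangle\langle b_i,h-h'\rangle+\tfrac12\langle b_i,h-h'\rangle\langle b_i,h+h'\rangle-\big(\ell_i(\theta)-\ell_i(\theta')\big)\Big].$$
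The first terms in the brackets form a vector in $\operatorname{col}(X)$ of norm at most $2\sqrt nR^2$. By Lemma 2.2, they contribute at most $1/(2R)$. The second terms are also bounded by Lemma 2.2. The third are bounded by Lemma 2.1, because $\ell(\theta)\in\mathcal L(\eta)$ for $\theta\in K(\eta)$. Put $L=4(1+\log R)$.

(a) Take $\theta'=\theta_0$, and use whichever part of Lemma 2.1 gives the smaller size. The error is at most $C\varepsilon_1\operatorname{dist}(\theta,\theta_0)^2+1/R$. Choose $\varepsilon_1=\varepsilon/(CL)$ and apply Lemma 2.3.

(b) Let $S=\Delta(\theta)+\Delta(\theta')$ and $V^2=\operatorname{dist}(\theta,\theta_0)^2+\operatorname{dist}(\theta',\theta_0)^2$. By Lemma 2.3, $\operatorname{dist}(\theta,\theta')^2\le LS$ and $V^2\le L(S+2\Delta(\theta_0))$. Using Lemma 2.1(b), the error is at most
$$C\varepsilon_1V\sqrt{LS}+\varepsilon_1^2V^2+\frac1R\le\frac S4+C'\varepsilon_1^2L^2\big(S+2\Delta(\theta_0)\big)+\frac1R.$$
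Choosing $\varepsilon_1^2=\varepsilon/(2C'L^2)$ proves (3). ∎

### A.5 Maximum Likelihood Estimation

*Proof of Theorem 3.1.* Let $\varepsilon\le1/10$. Non-negativity on $K$ gives $\langle a_i,\theta_{k+1}\rangle\ge\varepsilon\langle a_i,\theta_k\rangle$. So $\theta_0,\dots,\theta_p$ are $R'$-anchors for $R'=\max\{R\varepsilon^{-p},32/\delta\}$.

Use either Theorem 2.4(a) with accuracy $\varepsilon/2$ and $\eta=\varepsilon$, or Theorem 2.4(b). In both cases, all $\theta,\theta'\in\varepsilon\theta_k+(1-\varepsilon)K$ satisfy
$$|E(\theta)-E(\theta')|\le\tfrac12\big(\Delta(\theta)+\Delta(\theta')\big)+\varepsilon\Delta(\theta_k)+\delta/16.$$

Let $\theta^*$ minimize $f$, and put $\theta'=\varepsilon\theta_k+(1-\varepsilon)\theta^*$. By convexity, $\Delta(\theta')\le\varepsilon\Delta(\theta_k)$. Since $f_w(\theta_{k+1})\le f_w(\theta')+\delta/16$, we get
$$\Delta(\theta_{k+1})-\Delta(\theta')\le\tfrac12\big(\Delta(\theta_{k+1})+\Delta(\theta')\big)+\varepsilon\Delta(\theta_k)+\delta/8.$$
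Thus $\Delta(\theta_{k+1})\le5\varepsilon\Delta(\theta_k)+\delta/4$, and so $\Delta(\theta_p)\le(5\varepsilon)^p\Delta_0+\delta/2$.

For (a), use Theorem 2.4(a) with $\varepsilon=1/10$ and $p=\lceil\log_2(2\Delta_0/\delta)\rceil$. For (b), use Theorem 2.4(b) with $\varepsilon=(\delta/\Delta_0)^{1/p}/10$. In both cases, $R'$ is polynomial in $R$, $\Delta_0/\delta$ and $1/\delta$. ∎

*Proof of Theorem 3.2.* The point $\theta_0$ is a $DR^2$-anchor, and $\Delta(\theta_0)\le(nDR)^{O(1)}$. Apply Theorem 3.1(a) with the offline construction. It remains to solve the small problems.

Write $\theta=\varepsilon\theta_k+(1-\varepsilon)x$ with $x\in K$ and $\varepsilon=1/10$. Eliminate any fixed coordinates of the box. For each retained row, introduce the equations
$$s_i=\langle a_i,\theta\rangle/\langle a_i,\theta_k\rangle,\qquad y_i=\langle b_i,\theta\rangle,$$
and the two-dimensional blocks
$$\{\varepsilon\le s_i\le R',\ -\log s_i\le\sigma_i\le R'\},\qquad\{y_i^2/2\le\sigma_i'\le R'^2\}.$$
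These blocks have standard self-concordant barriers. We minimize $\langle c,\theta\rangle+\sum_iw_i(\sigma_i+\sigma_i')$.

There are $\tilde O(D)$ variables, and each equation contains a variable of its own. All coefficients and ranges are polynomial in $nDR/\delta$. Apply (T5) with a sufficiently small inverse polynomial $\gamma$. Its output has $x\in K$ exactly and nearly satisfies the equations. The losses have polynomial Lipschitz constants on the blocks, so $\theta$ minimizes $f_w$ within $\delta/16$.

For the mixture problem, take $K=[0,1]^D$, $g(\theta)=n\sum_k\theta_k$ and $\theta_0=\mathbf 1/D$. The hypotheses hold with $R=\max\{n,D,2\}$. For $\hat\theta$ in the simplex, the objective at $x\hat\theta$ is $n(x-\log x)$ plus the mixture objective at $\hat\theta$. The first term is minimized at $x=1$, so normalizing the output solves the mixture problem within $\delta$. ∎

### A.6 Lower Bounds

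*Proof of Lemma 2.5.* (a) Let $D=q+1$ with $q\ge4$, $K=[-1,1]^q\times\{1\}$, $g=0$ and $\theta_0=e_D$. Take $a_i=e_D$ and the $n=\binom q2$ vectors $b_{jk}=e_j+e_k$. The logarithmic terms vanish.

On $\mathbb R^q$, put $H=\sum b_{jk}b_{jk}^T=(q-2)I+\mathbf 1\mathbf 1^T$ and $Z=\sum(w_{jk}-1)b_{jk}b_{jk}^T$. We may assume $\varepsilon\le1/4$ for the main argument. Applying (2) to unit vectors gives $-2\varepsilon H\preceq Z\preceq2\varepsilon H$. Taking traces gives $\sum w_{jk}\ge n/2$. Since $\operatorname{tr}((2\varepsilon H-Z)(2\varepsilon H+Z))\ge0$, we also have
$$\sum(w_{jk}-1)^2\le\|Z\|_F^2\le4\varepsilon^2\|H\|_F^2\le C\varepsilon^2q^3.$$
By Cauchy–Schwarz, the size is at least $(\sum w_{jk})^2/\sum w_{jk}^2=\Omega(q^4/(q^2+\varepsilon^2q^3))$. For $\varepsilon>1/4$ and $q\ge5$, (2) still forces the retained $b_{jk}$ to span $\mathbb R^q$, which gives size at least $q$.

(b) Let $D=2q$, $K=[0,1]^D$, $g=0$ and $b_i=0$. Take $a_{jk}=e_j+q^{-2}e_{q+k}$ for $j,k\in[q]$. The anchor $\theta_0=\mathbf 1$ is optimal. All points used below lie in $K(D^{-2})$. Applying (2) to $\mathbf 1/2$ gives $\sum w_{jk}\le2q^2$.

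If fewer than $q^2/2$ rows are kept, then for some $j$ at least $q/2$ indices $k$ have $w_{jk}=0$. Obtain $\theta$ from $\theta_0$ by setting coordinate $j$ to zero. Obtain $\theta'$ from $\theta$ by halving coordinate $q+k$ for these $k$. Then
$$f(\theta')-f(\theta)\ge\tfrac q2\log2,\qquad f_w(\theta')-f_w(\theta)\le1.$$
Both points have excess loss $O(q\log q)$. For small $c$ and large $q$, this contradicts (2). ∎

*Proof of Lemma 2.6.* We use the circle instance familiar from Huggins et al. (2016). Let
$$T_\theta(y)=\big(y_1,\ y_2,\ y_3+\max\{0,\theta_1y_1+\theta_2y_2-\theta_3\}\big).$$
The observations are $(\cos(2\pi i/N),\sin(2\pi i/N),0)$ for $i\in[N]$. The Jacobian determinant is one, so the zero parameter is optimal. For each $i$, a parameter of norm $O(N^2)$ gives the unit the value $2$ at observation $i$ and $0$ at all others. Its excess loss is $2$. If observation $i$ is dropped, (2) reads $2\le2\varepsilon+1/R$, which is false. ∎

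*Proof of Theorem 3.3.* We reduce from pointer chasing on a tree. Its hardness is known (Chakrabarti et al., 2008), and we include the standard argument in the form we need.

**The instance.** For an integer $r\ge2$, put
$$m=2^r,\qquad\kappa=\frac1{4r(p+1)},\qquad Z=32r^2(p+1)^2m,\qquad W_j=10Z^{p-j}.$$
A node of depth $j\in\{0,\dots,p\}$ is a sequence $v=(x_0,\dots,x_{j-1})$ of strings in $\{0,1\}^r$. It carries a pointer $\pi(v)\in\{0,1\}^r$. The *path* starts at the empty sequence $v_0$ and continues with $v_{j+1}=(v_j,\pi(v_j))$.

The coordinates are triples $(j,l,c)$ with $0\le j\le p$, $l\in[r]$ and $c\in\{0,1\}$. A coordinate is *right* if $c=\pi(v_j)_l$, and *wrong* otherwise. For every node $v$ of depth $j$ and every $l$, include $W_j$ copies of the row
$$e_{j,l,\pi(v)_l}+\kappa\sum_{i<j}\sum_{l'\in[r]}e_{i,l',1-x_{i,l'}}.$$
There are $n_0\le20rZ^p$ rows. We pad to $n$ rows with all-ones rows, which have loss zero on the simplex.

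**A good solution reveals $\pi(v_p)$.** On the non-negative orthant, let $F(\theta)=\sum_k\theta_k-\sum_a\log\langle a,\theta\rangle$, summed over the $n_0$ rows. Along each ray, $F$ is minimized where $\sum_k\theta_k=n_0$. So if $\hat\theta$ in the simplex has excess loss at most one, then $\theta=n_0\hat\theta$ satisfies $F(\theta)\le\min F+1$.

Every row has a positive entry at a right coordinate. Hence $F$ has a minimizer $\theta^*$ among the vectors that vanish on all wrong coordinates. At $\theta^*$, the value of a path row equals its right coordinate. So all right coordinates are positive, and stationarity shows that those of depth $j$ are at least $W_j$.

Consider $\sum_aa_k/\langle a,\theta^*\rangle$ for a wrong coordinate $k$. The path rows contribute at most $r(p+1)\kappa=1/4$. At most $m^{j-i}$ nodes of depth $j$ first leave the path in their entry $x_i$, and their rows satisfy $\langle a,\theta^*\rangle\ge\kappa W_i$. The rows off the path therefore contribute at most
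$$\frac r\kappa\sum_{i<j\le p}(m/Z)^{j-i}\le\frac{2prm}{\kappa Z}\le\frac14.$$
Thus $\partial_kF(\theta^*)\ge1/2$. With $\chi(x)=x-1-\log x$, we obtain
$$1\ge F(\theta)-F(\theta^*)\ge\frac12\sum_{k\text{ wrong}}\theta_k+\sum_a\chi\Big(\frac{\langle a,\theta\rangle}{\langle a,\theta^*\rangle}\Big).$$

The wrong coordinates of $\theta$ therefore sum to at most $2$. Each path row of depth $p$ has ten copies, and $10\chi(1/2)>1$, so its value at $\theta$ exceeds $5$. Its right coordinate then exceeds $4$. Comparing the coordinates $(p,l,0)$ and $(p,l,1)$ for each $l$ recovers $\pi(v_p)$.

**Finding $\pi(v_p)$ requires memory.** Choose all pointers independently and uniformly. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$. Present the rows in the order of depths $p,p-1,\dots,0$, and let $P_j$ denote the pointers of depth $j$.

Let the memory have $S$ bits, and record it after each depth in each pass. The record has at most $p(p+1)S$ bits. Each entry is a function of the previous entry and a single $P_j$. Hence, given any prefix of the record, $P_0,\dots,P_p$ are independent. Moreover, the conditional law of $P_j$ changes only when depth $j$ is read.

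Let $\Pi_j$ be the prefix that ends after depth $j$ in pass $j$, with $\Pi_0$ empty. For $v$ of depth $j$, let $\sigma_j(v)$ be the total variation distance between the uniform law and the law of $\pi(v)$ given $\Pi_j$. Pinsker's inequality and the independence of the pointers give
$$\mathbb E\sum_v\sigma_j(v)^2\le I(P_j;\Pi_j)\le p(p+1)S.$$

Depth $j-1$ is not read between the ends of $\Pi_{j-1}$ and $\Pi_j$. So, given $\Pi_j$ and $v_{j-1}$, the node $v_j$ is within total variation distance $\sigma_{j-1}(v_{j-1})$ of a uniform child of $v_{j-1}$. Cauchy–Schwarz over the $m$ children yields
$$\mathbb E\sigma_j(v_j)\le\mathbb E\sigma_{j-1}(v_{j-1})+\sqrt{p(p+1)S/m}.$$

Depth $p$ is not read after $\Pi_p$, and $v_p$ is independent of $P_p$ given the whole record. Since $\sigma_0=0$, the success probability is at most
$$\frac1m+\mathbb E\sigma_p(v_p)\le\frac14+p\sqrt{p(p+1)S/m}.$$
Thus $S=\Omega(m/p^4)$.

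Finally, take the largest $r$ with $20rZ^p\le n$. If no $r\ge2$ qualifies, the claimed bound is $O(1)$ and there is nothing to prove. Otherwise $rp\le\log_2n$. This gives $D=2r(p+1)\le4\log_2n$, and maximality of $r$ gives $n^{1/p}=O(m\log^3n)$. Hence $S=\Omega(n^{1/p}/\log^7n)$. ∎
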